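# Defender-Attacker-Target Game: Closed-Loop Solution and Sharp Solvability Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear-quadratic defender-attacker-target game with a terminal constraint on the attacker is studied. Turetsky and Glizer solved its scalar version in open-loop controls when the attacker's control penalty $\beta$ exceeds a concavity threshold $\beta^*$. Here the game is solved in closed loop, in any dimension and for any nonempty compact terminal set, provided that the attacker can steer the constrained variable on every final time interval. An explicit number $\beta_c\le\beta^*$ is found such that the game has a finite value for $\beta>\beta_c$ and an infinite value for $\beta<\beta_c$. For $\beta>\beta_c$, a formula for the value and an optimal feedback of the defender are derived. If, in addition, the terminal set is a ball, the game has a saddle point in which the attacker changes its aim point at most once. For the scalar game with a nontrivial defender, the initial positions admitting an open-loop saddle point are determined for every $\beta>0$. In the numerical example of Turetsky and Glizer, $\beta^*=0.2438$ and $\beta_c\approx0.0074$.

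# 1 Introduction

This paper deals with an engagement in which a defender (the pursuer) tries to intercept an attacker (the evader) heading for a stationary target. The evader may maneuver to increase the miss distance, but it must remain able to reach the target afterwards. In a game model, this requirement is a terminal state constraint on one player.

Several such models have been studied. In (Lipman & Shinar, 1995; Rubinsky & Gutman, 2014), terminal constraints are combined with hard bounds on the controls. In (Li & Cruz, 2011), the game is linear-quadratic and has no terminal constraint. In (Lee & Bakolas, 2021), feedback strategies for guarding a target set are obtained for players with simple motion. Linear-quadratic games with a free terminal state or a linear target belong to the classical theory (Bernhard, 1979). For a related game, with a bounded evader and a penalized pursuer, (Turetsky, Hayoun, Shima, & Tarasyev, 2018) give a sufficient condition for the open-loop maximin to be the value.

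The closest work is (Turetsky & Glizer, 2018). There, the game is linear-quadratic, the miss distance is scalar, and the evader's constraint is a scalar inequality. The main result (Theorems 4–5 and Remark 9 of that paper) is an open-loop saddle point for every initial position under the condition $\beta>\beta^*$, which makes the cost strictly concave in the evader's control. The feedback solution is posed there as a problem for future work. We are not aware of a subsequent solution.

We remove the concavity condition and solve the feedback problem. Under the controllability assumption (4) below, the results are as follows.

1. For any dimension and any nonempty compact terminal set, the closed-loop value is found for $\beta>\beta_c$ (Theorem 1). It is infinite for $\beta<\beta_c$ (Theorem 3).
2. For a ball, in particular for the original constraint, and for $\beta>\beta_c$, the value and a saddle point are explicit (Theorem 2). The value can be strictly larger than the open-loop maximin, so it is not a continuation of the known formulas.
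3. For a ball and a pursuer that can steer the miss vector, open-loop solvability has a separate threshold $\beta_o\in[\beta_c,\beta^*]$. An open-loop saddle point exists everywhere for $\beta\ge\beta^*$, exactly outside an explicit cylinder for $\beta_o<\beta<\beta^*$, and nowhere for $\beta<\beta_o$ (Theorem 4).

The method is to let the evader's aim point move as a martingale. Representing the value of a deterministic game through random programs, or through repeated concave envelopes, is an idea of Krasovskii's school; see (Krasovskii & Tret'yakov, 1981) and the survey (Lukoyanov & Gomoyunov, 2019). Optimization over martingales and a single critical instant also occur in games of incomplete information (Hexner, 1979; Cardaliaguet & Rainer, 2009; Ghimire, Xu, & Ren, 2026), where the martingale is a belief. In the present game the information is complete, the controls are unbounded, and the constraint makes the feedback gains singular at the final time. We therefore prove the representation directly.

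Section 2 formulates the game, and Section 3 treats a fixed aim point. Sections 4 and 5 give the closed-loop solution for a compact set and for a ball. Section 6 proves that $\beta_c$ is sharp. Section 7 is devoted to open-loop saddle points, Section 8 to examples, and Section 9 to conclusions.

# 2 Problem Statement

## 2.1 Pursuit-evasion model

On $[0,t_f]$, consider the system

$$\dot z=h_p(t)u_p+h_e(t)u_e,\qquad \dot w=g_e(t)u_e, \tag{1}$$

with the state $x=(z,w)\in R^n\times R^k$, the initial position $x_0=(z_0,w_0)$, vector controls and continuous matrix coefficients. The pursuer minimizes and the evader maximizes

$$J(u_p,u_e)=|z(t_f)|^2+\alpha\|u_p\|^2-\beta\|u_e\|^2,\qquad \alpha,\beta>0. \tag{2}$$

The symbol $\|\cdot\|$ denotes the $L_2$ norm of a control and the operator norm of a matrix. For a nonempty compact set $K\subset R^k$, the admissible controls are

$$U_p=L_2[0,t_f],\qquad U_e=\{u_e\in L_2[0,t_f]:\ w(t_f)\in K\}. \tag{3}$$

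Throughout the paper, it is assumed that

$$\int_t^{t_f}g_eg_e^T\,ds\succ0\quad\text{for all } t\in[0,t_f). \tag{4}$$

**Remark 1** *The Reduced Game of (Turetsky & Glizer, 2018) is the case $n=k=1$, $K=[-M,M]$, $M=\mu_ea_e^{\max}$. We call it the scalar game. In it, $z$ and $w$ are the evader-pursuer and evader-target zero-effort miss distances. For controllers of any order, $g_e$ is analytic, so (4) holds unless $g_e\equiv0$.*

## 2.2 Strategies

A map between control sets is *non-anticipating* if, for every $t$, inputs that agree a.e. on $[0,t]$ have outputs that agree a.e. on $[0,t]$. Following (Elliott & Kalton, 1972), the *strategies* of the players are the non-anticipating maps $\pi:U_e\to U_p$ and $\sigma:U_p\to U_e$. Put

$$V_p=\inf_\pi\sup_{u_e\in U_e}J(\pi[u_e],u_e),\qquad V_e=\sup_\sigma\inf_{u_p\in U_p}J(u_p,\sigma[u_p]). \tag{5}$$

If $V_p=V_e$, this quantity is the *closed-loop value*.

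A *feedback* may be set-valued, and it may use the state at finitely many earlier instants. Its *motions* are the locally absolutely continuous solutions of the closed-loop system on $[0,t_f)$. A feedback of the pursuer (evader) *guarantees* $c$ if, against each admissible control of the opponent, it has a motion, and every such motion has admissible controls and $J\le c$ (respectively, $J\ge c$). Two feedbacks form a *saddle point* if they guarantee the same number and have a joint motion with admissible controls.

## 2.3 Thresholds

For $t<t_f$, define

$$\begin{gathered}\nu_p(t)=\frac1\alpha\int_t^{t_f}h_ph_p^Tds,\qquad \nu_e(t)=\frac1\beta\int_t^{t_f}h_eh_e^Tds,\\ G_1=I+\nu_p-\nu_e,\qquad G_2(t)=\frac1\beta\int_t^{t_f}h_eg_e^Tds,\qquad G_3(t)=\frac1\beta\int_t^{t_f}g_eg_e^Tds,\end{gathered} \tag{6}$$

$$A=G_2G_3^{-1},\qquad N=\nu_e-AG_3A^T,\qquad S=I+\nu_p-N. \tag{7}$$

We have $\beta\,\xi^TN(t)\xi=\min_\lambda\int_t^{t_f}|h_e^T\xi+g_e^T\lambda|^2ds$. Hence $0\preceq N\preceq\nu_e$, and the matrix $N_0=\beta N$ is independent of $\beta$ and nonincreasing in $t$. The values $N(t_f)=0$, $S(t_f)=I$ extend $N$ and $S$ continuously. Set

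$$\begin{gathered}\beta_c=\max_{0\le t\le t_f}\lambda_{\max}\big((I+\nu_p(t))^{-1}N_0(t)\big),\\ \beta_o=\lambda_{\max}(N_0(0)),\qquad \beta^*=\lambda_{\max}\Big(\int_0^{t_f}h_eh_e^Tdt\Big).\end{gathered} \tag{8}$$

Then $\beta_c\le\beta_o\le\beta^*$. The inequality $\beta>\beta_c$ means that $S(t)\succ0$ on $[0,t_f]$. In the scalar game, $\beta>\beta^*$ is the condition (33) of (Turetsky & Glizer, 2018).

# 3 Game with a Fixed Aim Point

In Sections 3–5, $\beta>\beta_c$. Write (1) as $\dot x=Bu_p+Cu_e$, and let

$$\Gamma(t)=\begin{bmatrix}G_1&-G_2\\-G_2^T&-G_3\end{bmatrix},\qquad \dot\Gamma=-\frac1\alpha BB^T+\frac1\beta CC^T,\qquad \Gamma(t_f)=\mathrm{diag}(I,0). \tag{9}$$

For $t<t_f$, block inversion gives

$$\Gamma^{-1}=\begin{bmatrix}S^{-1}&-S^{-1}A\\-A^TS^{-1}&R\end{bmatrix},\qquad R=A^TS^{-1}A-G_3^{-1}. \tag{10}$$

For an *aim point* $m\in R^k$, put $\hat m=(0,m)$ and

$$q=(\ell,\lambda)=\Gamma^{-1}(t)(x-\hat m),\qquad F(t,x,m)=(x-\hat m)^Tq. \tag{11}$$

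By (10),

$$F=\zeta^TS^{-1}\zeta-D,\qquad \zeta=z+A(m-w),\qquad D=(m-w)^TG_3^{-1}(m-w). \tag{12}$$

With $y=A^TS^{-1}z-Rw$, the dependence on the aim point is

$$F(t,x,m+d)=F(t,x,m)-2\lambda^Td+d^TR(t)d,\qquad -\lambda=y+Rm. \tag{13}$$

The feedbacks associated with $m$ are

$$\kappa_p(t,x,m)=-\frac1\alpha h_p^T\ell,\qquad \kappa_e(t,x,m)=\frac1\beta(h_e^T\ell+g_e^T\lambda). \tag{14}$$

Since $AG_3A^T\preceq\nu_e$, we also have

$$|Ad|^2\le\|\nu_e\|\,d^TG_3^{-1}d,\qquad d\in R^k. \tag{15}$$

Part (a) of the next lemma is the classical completion of squares.

**Lemma 1** *Fix $m\in R^k$.*

*(a) At each $t<t_f$ at which (1) holds,*

$$\frac{d}{dt}F(t,x(t),m)+\alpha|u_p|^2-\beta|u_e|^2=\alpha|u_p-\kappa_p|^2-\beta|u_e-\kappa_e|^2. \tag{16}$$

*If both players use (14), then $q$ is constant.*

*(b) If $u_e\in L_2$ and $w(t_f)=m$, then $F(t,x(t),m)\ge-\beta\|u_e\|^2$. If also $u_p\in L_2$, then $F(t,x(t),m)\to|z(t_f)|^2$ as $t\to t_f$.*

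*(c) Started from any position at any time before $t_f$, against any $u_p\in L_2$, the feedback $\kappa_e(t,x,m)$ yields $u_e\in L_2$ and $w(t_f)=m$.*

**Proof.** (a) The derivative of $F$ is $2q^T(Bu_p+Cu_e)-q^T\dot\Gamma q$. Substituting (9), $B^Tq=-\alpha\kappa_p$ and $C^Tq=\beta\kappa_e$ gives (16). Under (14), $\dot x=\dot\Gamma q$. Since $x-\hat m=\Gamma q$, this implies $\dot q=0$.

(b) The number $D$ is the least value of $\beta\int_t^{t_f}|u_e|^2$ over the controls steering $w(t)$ to $m$. Hence $D\le\beta\|u_e\|^2$ and $D\to0$. Both assertions follow from (12), (15) and $S(t_f)=I$.

(c) The closed-loop system is linear, with continuous coefficients before $t_f$. Choose $t_1<t_f$, after the starting time, so that $\|S^{-1}\|\le2$ and $\|\nu_e\|\le1/16$ on $[t_1,t_f]$. Put $P(t)=\beta\int_{t_1}^t|u_e|^2$. By (12), (15) and the Cauchy–Schwarz inequality,

$$F\le4|z|^2-D/2,\qquad |z(t)|^2\le c_1+P(t)/8,$$

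where $c_1$ does not depend on $t$. Integration of (16) gives $P(t)\le F(t,x(t),m)+c_2$. Thus $P+D\le8c_1+2c_2$ on $[t_1,t_f)$. Consequently $u_e\in L_2$, and $|m-w|^2\le\|G_3\|D\to0$. □

# 4 Closed-Loop Solution for a Compact Terminal Set

## 4.1 Plans of aim points

Let $t<t_f$, and let $m$ belong to the convex hull $\mathrm{co}\,K$. A *plan* from $(t,m)$ consists of deterministic instants $t\le\tau_1\le\dots\le\tau_j<t_f$, $j\ge0$, and a martingale $m_0=m,m_1,\dots,m_j$ on a finite tree, with $m_j\in K$. Thus the point at each inner node is the weighted mean of the points at its successors. The *gain* of the plan is

$$\mathbb E\sum_{i=1}^jd_i^TR(\tau_i)d_i,\qquad d_i=m_i-m_{i-1}. \tag{17}$$

Let $\Phi_0(t,m)$ be the supremum of the gains.

By (15), $R\prec0$ near $t_f$. Therefore

$$L(t)=\max\Big\{0,\ \sup_{t\le\tau<t_f}\lambda_{\max}(R(\tau))\Big\} \tag{18}$$

is finite, and the supremum is attained if it is positive. Put $\rho=\max_{m\in K}|m|$. Martingale increments are orthogonal, so $\mathbb E\sum|d_i|^2\le\rho^2-|m|^2$. Moreover, a one-step plan with $\tau_1=t$ always exists. Hence

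$$-\|R(t)\|\rho^2\le\Phi_0(t,m)\le L(t)(\rho^2-|m|^2). \tag{19}$$

Let $\Phi(t,\cdot)$ be the upper semicontinuous envelope of $\Phi_0(t,\cdot)$ on $\mathrm{co}\,K$. Define

$$W(t,x)=\max_{m\in\mathrm{co}K}\big[F(t,x,m)+\Phi(t,m)\big]=\sup_{m\in\mathrm{co}K}\big[F(t,x,m)+\Phi_0(t,m)\big], \tag{20}$$

and let $\mathcal M(t,x)$ be the set of maximizers in the first expression. The two expressions agree because $F$ is continuous in $m$.

**Lemma 2** *(a) $\Phi(t,m)\ge0$ for $m\in K$.*

*(b) $\Phi$ is nonincreasing and locally Lipschitz in $t\in[0,t_f)$, uniformly in $m$.*

*(c) $m^TR(t)m+\Phi(t,m)$, and hence $F+\Phi$, is concave in $m$.*

**Proof.** These properties pass to the upper semicontinuous envelope, so it suffices to consider $\Phi_0$. The plan with $j=0$ proves (a).

Let $t<t'$. A plan from $(t',m)$ is also a plan from $(t,m)$. Conversely, replacing each $\tau_i$ by $\max\{\tau_i,t'\}$ turns a plan from $(t,m)$ into a plan from $(t',m)$. The gain changes by at most $\rho^2\max_{\tau\in[t,t']}\|R(\tau)-R(t')\|$. Since $R$ is continuously differentiable, (b) follows.

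Let $m=am'+(1-a)m''$, $0<a<1$. Take plans from $(t,m')$ and $(t,m'')$. By inserting zero increments, give them the same list of instants. Precede them by a step at time $t$ from $m$ to $m'$ or $m''$, with probabilities $a$ and $1-a$. This step contributes

$$a\,m'^TR(t)m'+(1-a)\,m''^TR(t)m''-m^TR(t)m$$

to the gain. Taking the suprema over the two plans proves (c). □

## 4.2 Pursuer's guarantee

**Lemma 3** *The state feedback*

$$u_p\in\{\kappa_p(t,x,m):\ m\in\mathcal M(t,x)\} \tag{21}$$

*guarantees $W(0,x_0)$. Moreover, $V_p\le W(0,x_0)$.*

**Proof.** By Lemma 2, $W$ is locally Lipschitz for $t<t_f$, and $\mathcal M$ has a closed graph and nonempty compact convex values. The function $\kappa_p$ is affine in $(x,m)$. So the right-hand side of (21) is upper semicontinuous, has nonempty compact convex values, and grows at most linearly in $x$ on each $[0,t_1]$, $t_1<t_f$. A differential inclusion with these properties has a solution on the whole interval (Filippov, 1988). Given $u_e\in U_e$, we apply this fact to $x(t)-\int_0^tCu_e\,ds$ and select $u_p$ measurably. This gives a motion on $[0,t_f)$.

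Take any motion. The function $\omega(t)=W(t,x(t))$ is locally absolutely continuous. Let $t$ be an instant at which $\omega$ is differentiable, (1) holds, and $u_p(t)=\kappa_p(t,x(t),m)$ with $m\in\mathcal M(t,x(t))$. Almost every $t$ has these properties. For $s\le t$, Lemma 2(b) gives

$$\omega(s)\ge F(s,x(s),m)+\Phi(t,m),$$

with equality at $s=t$. Comparing the left derivatives and using (16), we obtain $\dot\omega\le\beta|u_e|^2-\alpha|u_p|^2$.

Let $\bar m=w(t_f)\in K$. By Lemma 2(a), $\omega(t)\ge F(t,x(t),\bar m)$. Therefore

$$F(t,x(t),\bar m)+\int_0^t(\alpha|u_p|^2-\beta|u_e|^2)\,ds\le W(0,x_0).$$

The first part of Lemma 1(b) now shows that $u_p\in L_2$. The second part gives $J\le W(0,x_0)$.

To obtain a single-valued strategy, replace $\Phi$ by $\Phi+\varepsilon(\rho^2-|m|^2)$, $\varepsilon>0$. Lemma 2 remains true, and the maximized function becomes strongly concave. Its maximizer is unique, continuous in $(t,x)$, and Lipschitz in $y$ with the constant $1/\varepsilon$. The motion is then unique and defines a non-anticipating map. The preceding argument gives $J\le W(0,x_0)+\varepsilon\rho^2$ for this map. It remains to let $\varepsilon\to0$. □

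## 4.3 Evader's guarantee

Given a plan from $(0,m_0)$, put $\tau_0=0$ and $\tau_{j+1}=t_f$. At a node of depth $i$, let $\gamma_i$ be the conditional mean of $\sum_{r>i}d_r^TR(\tau_r)d_r$. The evader *follows the plan* if it moves down the tree by the following rule.

- On $[\tau_i,\tau_{i+1})$, it applies $\kappa_e(t,x,m_i)$.
- At $\tau_i$, $1\le i\le j$, it passes to a successor of the current node with the largest $F(\tau_i,x(\tau_i),m_i)+\gamma_i$. Ties are broken in a fixed order.

This rule is deterministic and non-anticipating.

**Lemma 4** *Let $c=F(0,x_0,m_0)+\gamma_0$.*

*(a) Following the plan guarantees $c$ to the evader.*

*(b) There is a random control $\bar u_e$, with finitely many values in $U_e$, such that $\mathbb E\,J(\pi[\bar u_e],\bar u_e)\ge c$ for every strategy $\pi$.*

**Proof.** (a) The resulting control is admissible by Lemma 1(c). On $[\tau_i,\tau_{i+1})$, consider

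$$F(t,x(t),m_i)+\gamma_i+\int_0^t(\alpha|u_p|^2-\beta|u_e|^2)\,ds .$$

By (16), this quantity does not decrease between the instants $\tau_i$. By (13) and the martingale property, its jump at $\tau_i$ has zero mean over the successors. Hence the selected jump is nonnegative. The quantity starts at $c$ and, by Lemma 1(b), tends to $J$.

(b) Let the path in the tree be drawn at random, and let both players use (14) with the aim point $m_i$ on $[\tau_i,\tau_{i+1})$. Denote the controls by $\bar u_p,\bar u_e$. By Lemma 1(a), $q$ has a constant value $q_i=(\ell_i,\lambda_i)$ on each interval, and

$$q_i=q_{i-1}-\Gamma^{-1}(\tau_i)\hat d_i .$$

Thus $(q_i)$ is a martingale. The terminal state is $\hat m_j+\Gamma(t_f)q_j=(\ell_j,m_j)$, so $\bar u_e\in U_e$. By (13) and Lemma 1,

$$J(\bar u_p,\bar u_e)=F(0,x_0,m_0)+\sum_{i=1}^j\big(-2\lambda_{i-1}^Td_i+d_i^TR(\tau_i)d_i\big),$$

which has the mean $c$. Put $v=\pi[\bar u_e]-\bar u_p$. Convexity of $J$ in $u_p$ gives

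$$J(\bar u_p+v,\bar u_e)-J(\bar u_p,\bar u_e)\ge2\sum_{i=0}^j(\ell_j-\ell_i)^T\int_{\tau_i}^{\tau_{i+1}}h_pv\,dt .$$

Since $\pi$ is non-anticipating, the $i$-th integral is determined by the node of depth $i$. Therefore each term on the right has zero mean. □

## 4.4 Value of the game

**Theorem 1** *Let (4) hold, let $K$ be nonempty and compact, and let $\beta>\beta_c$. Then, for every $x_0$,*

$$V_p=V_e=W(0,x_0).$$

*The pursuer guarantees this value by the feedback (21). For every $\varepsilon>0$, the evader guarantees $W(0,x_0)-\varepsilon$ by following a plan.*

**Proof.** By (20), the number $c$ in Lemma 4 can be made arbitrarily close to $W(0,x_0)$. So Lemmas 3 and 4 yield $V_p=W(0,x_0)\le V_e$ and both guarantees. It remains to prove $V_e\le V_p$.

We indicate the dependence on $\beta$ explicitly. Lemma 4(b) implies that, for all $\beta>\beta_c$,

$$V_p(\beta)=\sup_{\bar u_e}\ \inf_\pi\ \mathbb E\,J_\beta(\pi[\bar u_e],\bar u_e),$$

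where $\bar u_e$ runs over all finitely valued random elements of $U_e$. For fixed $\bar u_e$, the infimum is affine in $\beta$. Hence $V_p(\beta)$ is finite and convex on $(\beta_c,\infty)$, and so it is continuous there.

Take $\eta>0$ such that $\beta'=\beta/(1+\eta)>\beta_c$. Choose $\pi$ with $J_{\beta'}(\pi[u_e],u_e)\le V_p(\beta')+\eta$ for all $u_e\in U_e$. Let $\pi_\delta$ apply the output of $\pi$ with the delay $\delta$, and zero on $[0,\delta)$. The delay does not increase $\|u_p\|$. By continuity of translations of $h_p$ in $L_2$, it changes $z(t_f)$ by at most $o(1)\|u_p\|$ as $\delta\to0$, uniformly in the controls. For small $\delta$, it therefore multiplies $|z(t_f)|^2+\alpha\|u_p\|^2$ by at most $1+\eta$. Thus

$$J_\beta(\pi_\delta[u_e],u_e)\le(1+\eta)\big(V_p(\beta')+\eta\big),\qquad u_e\in U_e .$$

Let $\sigma$ be any strategy of the evader. The map $u_p\mapsto\pi_\delta[\sigma[u_p]]$ sends controls that agree on $[0,s]$ to controls that agree on $[0,\min\{s+\delta,t_f\}]$. Its iterates therefore reach a fixed point in finitely many steps. At this fixed point, $J_\beta(u_p,\sigma[u_p])\le(1+\eta)(V_p(\beta')+\eta)$. Hence $V_e(\beta)$ has the same bound, and $\eta\to0$ completes the proof. □

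In a range of $\beta$ containing the one of (Turetsky & Glizer, 2018), neither player needs memory.

**Corollary 1** *Let (4) hold, let $K$ be nonempty, compact and convex, and let $G_1(t)\succ0$ on $[0,t_f]$, which is the case for $\beta>\beta^*$. Then $F(t,x,\cdot)$ has a unique maximizer $m^*(t,x)$ on $K$. The state feedbacks $\kappa_p(t,x,m^*(t,x))$ and $\kappa_e(t,x,m^*(t,x))$ form a saddle point for every $x_0$.*

**Proof.** Here $S\succeq G_1\succ0$ and $R=-(G_3+G_2^TG_1^{-1}G_2)^{-1}\prec0$. So $\beta>\beta_c$ and $\Phi=0$. The maximizer is unique, continuous, and Lipschitz in $x$ locally uniformly in $t<t_f$. The pursuer's guarantee is Lemma 3.

Let the evader use its feedback against $u_p\in U_p$, and put $\omega(t)=W(t,x(t))$. For $m=m^*(t,x(t))$, the function $\omega(s)-F(s,x(s),m)$ has a minimum at $s=t$. By (16), $\dot\omega\ge\beta|u_e|^2-\alpha|u_p|^2$ a.e. The proof of Lemma 1(c), with $\omega$ in place of $F$ and $m=m^*(t,x(t))$ in $D$, shows that $u_e\in L_2$ and $D$ is bounded. Hence $w(t_f)\in K$. By (12) and (15), $\limsup_{t\to t_f}\omega(t)\le|z(t_f)|^2$. Thus $J\ge W(0,x_0)$.

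Finally, $m\in K$ is the maximizer if and only if $\lambda^T(m'-m)\ge0$ for all $m'\in K$. If both players keep the aim point $m^*(0,x_0)$, then $\lambda$ is constant, and this condition persists. This gives a joint motion with admissible controls. □

# 5 Saddle Point Solution for a Ball

Let $K=\{m:|m|\le M\}$, $M>0$. A nondegenerate ellipsoid is reduced to this case by an affine change of $w$.

Choose $m_0\in\mathcal M(0,x_0)$ and define the evader's *one-switch feedback* as follows.

- If $|m_0|=M$ or $L(0)=0$, the evader uses $\kappa_e(t,x,m_0)$ throughout.
- Otherwise, choose $\tau^*\in[0,t_f)$ and $\xi\neq0$ with $R(\tau^*)\xi=L(0)\xi$. Let $m_\pm$ be the two points at which the line through $m_0$ in the direction $\xi$ meets the sphere $|m|=M$. The evader uses $\kappa_e$ with the aim point $m_0$ before $\tau^*$. From $\tau^*$ on, it aims at the one of $m_\pm$ with the larger $F(\tau^*,x(\tau^*),m_\pm)$, taking $m_+$ in a tie.

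**Theorem 2** *Let (4) hold, let $K$ be the ball of radius $M>0$, and let $\beta>\beta_c$. Then*

$$W(t,x)=\max_{|m|\le M}\Big[F(t,x,m)+L(t)\big(M^2-|m|^2\big)\Big], \tag{22}$$

*and $\mathcal M(t,x)$ is the set of maximizers of this concave quadratic function. For every $x_0$, the feedback (21) and the one-switch feedback form a saddle point with the value $W(0,x_0)$.*

**Proof.** We show that the upper bound in (19) is attained. If $L(t)=0$ or $|m|=M$, take the plan with $j=0$. Otherwise, take an instant attaining the supremum in (18) and a corresponding eigenvector. At that instant, split $m$ along this eigenvector into two points of the sphere, with probabilities that preserve the mean. The gain is $L(t)\,\mathbb E|d_1|^2=L(t)(M^2-|m|^2)$.

Thus $\Phi=\Phi_0=L(t)(M^2-|m|^2)$, which proves (22). The one-switch feedback follows this optimal plan from $(0,m_0)$. By Lemmas 3 and 4(a), both feedbacks guarantee $W(0,x_0)$.

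It remains to find a joint motion. By concavity and (13), a point $m\in K$ belongs to $\mathcal M(t,x)$ if and only if, for some $\theta$,

$$-\lambda(t,x,m)=\theta m,\qquad \theta\ge L(t),\qquad (\theta-L(t))(M-|m|)=0. \tag{23}$$

Let the pursuer use $\kappa_p$ with the evader's current aim point. Then $q$ is constant as long as this point is fixed, and both controls are admissible. We check that (23) holds at all times.

If $|m_0|=M$ or $L(0)=0$, then (23) persists because $L$ is nonnegative and nonincreasing. Otherwise $\theta=L(0)=L(t)$ on $[0,\tau^*]$, so (23) holds up to $\tau^*$. At that instant, by (13),

$$-\lambda(\tau^*,x,m_\pm)=\theta m_0+R(\tau^*)(m_\pm-m_0)=\theta m_\pm .$$

Since $|m_\pm|=M$, (23) also holds afterwards. Hence the pursuer's control satisfies (21). □

**Remark 2** *In the scalar game, put $\Delta=G_1G_3+G_2^2=SG_3>0$. Then $R=-G_1/\Delta$, $y=(G_2z+G_1w)/\Delta$, and (22) becomes*

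$$W=\frac{G_3z^2-2G_2zw-G_1w^2}{\Delta}+LM^2+\begin{cases}\dfrac{y^2}{L-R},&|y|<(L-R)M,\\[2mm] 2M|y|-(L-R)M^2,&|y|\ge(L-R)M.\end{cases}$$

*The aim point is $y/(L-R)$ in the first case and $M\,\mathrm{sign}\,y$ in the second. If $y=L-R=0$, every point of $K$ is a maximizer. For $\beta>\beta^*$ we have $L=0$, and the aim point is $w+G_2z/G_1$ truncated to $[-M,M]$. At $t=0$, this recovers the three regions $\Omega$, $\Omega^\pm$ of (Turetsky & Glizer, 2018).*

# 6 Sharpness of the Threshold $\beta_c$

**Theorem 3** *Let (4) hold and let $K$ be nonempty and compact. If $0<\beta<\beta_c$, then $V_p=V_e=+\infty$ for every $x_0$. The same is true for $\beta=\beta_c>0$ if, for some $\tau<t_f$ and $\xi\in\ker S(\tau)$, the function $m\mapsto\xi^TA(\tau)m$ is not constant on $K$.*

**Proof.** Let the evader apply $u_e=0$ before an instant $\tau<t_f$ and observe $x(\tau)=(z,w)$. The matrices (6)–(7) are now taken at $\tau$. The evader selects $m\in K$ and $\ell\in R^n$, and on $[\tau,t_f]$ applies

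$$u_e(t)=\frac1\beta\Big[(h_e(t)-Ag_e(t))^T\ell+g_e^T(t)G_3^{-1}(m-w)\Big].$$

With $\zeta$ and $D$ as in (12), direct integration gives

$$w(t_f)=m,\qquad \int_\tau^{t_f}h_eu_e\,dt=N\ell+A(m-w),\qquad \beta\|u_e\|^2=\ell^TN\ell+D .$$

We use the inequalities $|z(t_f)|^2\ge2\ell^Tz(t_f)-|\ell|^2$ and $2\ell^Th_pu_p+\alpha|u_p|^2\ge-|h_p^T\ell|^2/\alpha$. For any pursuer's control, they yield

$$J\ge2\ell^T\zeta-\ell^TS\ell-D. \tag{24}$$

If $\beta<\beta_c$, choose $\tau$ at which $S$ has a negative eigenvalue. Then the right-hand side of (24) is unbounded above in $\ell$. In the second case of the theorem, for each $x(\tau)$ there is $m\in K$ with $\xi^T\zeta\neq0$. The right-hand side is then unbounded along the multiples of $\xi$.

In both cases the evader guarantees any prescribed number, so $V_e=+\infty$. For a fixed strategy $\pi$, all admissible controls vanishing before $\tau$ produce the same $x(\tau)$. Hence (24) also gives $V_p=+\infty$. □

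In particular, if $G_2(t)\ne0$ for all $t<t_f$, the scalar game has a finite value if and only if $\beta>\beta_c$.

# 7 Open-Loop Saddle Points

An open-loop saddle point is a saddle point of $J$ on $U_p\times U_e$. In this section, the matrices (6), (7), (9), (10) and the vector $y$ are taken at $t=0$, $x=x_0$. The candidates are the pairs

$$u_p(t)=-\frac1\alpha h_p^T(t)\ell,\qquad u_e(t)=\frac1\beta\big(h_e^T(t)\ell+g_e^T(t)\lambda\big),\qquad \Gamma q=x_0-\hat m, \tag{25}$$

where $q=(\ell,\lambda)$ and $m\in K$. For $\beta>\beta_o$, that is, for $N\prec I$, put

$$R_o=A^T(I-N)^{-1}A-G_3^{-1},\qquad \theta_o=\lambda_{\max}(R_o).$$

**Theorem 4** *Let (4) hold, let $K$ be the ball of radius $M>0$, and let $\nu_p(0)\succ0$.*

*(a) If $\beta\ge\beta^*$, an open-loop saddle point exists for every $x_0$.*

*(b) If $\beta_o<\beta<\beta^*$, then $\theta_oI\succ R$, and an open-loop saddle point exists if and only if*

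$$|(\theta_oI-R)^{-1}y|\ge M. \tag{26}$$

*It is unique and is given by (25) with $m=(\theta I-R)^{-1}y$, where $\theta\ge\theta_o$ is determined by $|m|=M$.*

*(c) If $\beta<\beta_o$, or if $n=1$ and $\beta=\beta_o<\beta^*$, no initial position admits an open-loop saddle point.*

**Proof.** Let a saddle point have the terminal state $(\ell,m)$. The first variation of $J$ vanishes for all variations of $u_p$, and for all variations $v$ of $u_e$ with $\int g_ev\,dt=0$. So the controls have the form (25) for some $\lambda$. Integration of (1) gives $\Gamma q=x_0-\hat m$.

Conversely, a pair (25) has the terminal state $(\ell,m)$, and its $u_p$ is a best reply by convexity. For any $v\in L_2$ and $d=\int g_ev\,dt$,

$$J(u_p,u_e+v)-J(u_p,u_e)=-2\lambda^Td+Q(v),\qquad Q(v)=\Big|\int h_ev\,dt\Big|^2-\beta\|v\|^2. \tag{27}$$

The pair is therefore a saddle point if and only if (27) is nonpositive whenever $m+d\in K$.

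Every $v$ has an orthogonal decomposition

$$v=\frac1\beta g_e^TG_3^{-1}d+\frac1\beta(h_e-Ag_e)^T\xi+v^\perp,$$

where $\xi\in R^n$ and $v^\perp$ is orthogonal to the rows of $h_e$ and $g_e$. In these terms,

$$Q(v)=|Ad+N\xi|^2-\xi^TN\xi-d^TG_3^{-1}d-\beta\|v^\perp\|^2. \tag{28}$$

(a) Here $Q\le0$ and $S\succeq G_1\succ0$, so (10)–(13) are valid at $t=0$. Let $m$ maximize $F(0,x_0,\cdot)$ on $K$. By (13) and convexity of $K$, $-\lambda^Td\le0$ whenever $m+d\in K$. Hence (27) is nonpositive.

(c) If $\beta<\beta_o$, take $d=0$, $v^\perp=0$ and an eigenvector $\xi$ of $N$ with an eigenvalue greater than one. Then (27) is positive. If $n=1$ and $\beta=\beta_o<\beta^*$, then $N=1$ and $A\ne0$. Take $d\in K-m$ with $Ad\ne0$. Then (28) is unbounded above in $\xi$.

(b) For fixed $d$, the expression (28) is concave in $(\xi,v^\perp)$. It is maximized at $\xi=(I-N)^{-1}Ad$, $v^\perp=0$, where it equals $d^TR_od$. Since $\beta<\beta^*$, $Q$ takes a positive value, so $\theta_o>0$. The saddle point condition now says that $m$ maximizes

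$$m'\mapsto-2\lambda^T(m'-m)+(m'-m)^TR_o(m'-m)$$

on $K$. We use the trust-region criterion (Moré & Sorensen, 1983): a point $m$ of the ball maximizes a quadratic function $f$ with the Hessian $2H$ on the ball if and only if $\nabla f(m)=2\theta m$ for some $\theta\ge0$ with $\theta I\succeq H$ and $\theta(M-|m|)=0$. By (13), the condition becomes

$$(\theta I-R)m=y,\qquad \theta\ge\theta_o,\qquad |m|=M. \tag{29}$$

Suppose that $d^TRd\ge\theta_o>0$ for a unit vector $d$. Then $Ad\ne0$, and $S\succ I-N\succ0$ gives $d^TR_od>d^TRd\ge\theta_o$, which is impossible. Thus $\theta_oI\succ R$.

On $[\theta_o,\infty)$, the function $|(\theta I-R)^{-1}y|$ is continuous and tends to zero. It is strictly decreasing if $y\neq0$. Hence (29) is solvable exactly under (26), and its solution is unique. □

**Remark 3** *For the scalar game with $h_p\not\equiv0$, Theorem 4 covers every $\beta>0$. The inequality (26) reads*

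$$|G_2z_0+G_1w_0|\ge\frac{\nu_pG_2^2\,M}{(1-\nu_e)G_3+G_2^2}.$$

*The saddle point in (b) is the pair $(u_p^\pm,u_e^\pm)$ of (Turetsky & Glizer, 2018), with the sign of $G_2z_0+G_1w_0$. The same expression arises in Remark 8 of that paper, where $\beta>\beta^*$ and it imposes no restriction. For $\beta_o<\beta<\beta^*$, it is the exact boundary of open-loop solvability.*

# 8 Special Cases

In this section, $s=t_f-t$, and $t_c>0$ is the evader's flight time to the target after $t_f$. In both cases below $G_2(t)>0$ for $t<t_f$. So a closed-loop saddle point exists for every $\beta>\beta_c$, and the value is infinite for $0<\beta\le\beta_c$.

## 8.1 First-order pursuer against first-order evader

With $\psi(r)=e^{-r}+r-1$ and the time constants $\tau_p,\tau_e$,

$$h_p=-\tau_p\psi(s/\tau_p),\qquad h_e=\tau_e\psi(s/\tau_e),\qquad g_e=\tau_e\psi((s+t_c)/\tau_e).$$

Take the data of (Turetsky & Glizer, 2018): $t_f=1$, $t_c=0.9$, $\tau_p=0.2$, $\tau_e=0.1$, $\alpha=0.05$. Numerical evaluation of (8) gives

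$$\beta^*\approx0.2438,\qquad \beta_o\approx0.032,\qquad \beta_c\approx0.0074 .$$

Thus the solvability threshold is about 33 times smaller than the previously known bound.

## 8.2 Ideal pursuer against ideal evader

Here $h_p=-s$, $h_e=s$, $g_e=s+t_c$, and

$$\nu_p=\frac{s^3}{3\alpha},\qquad N_0=\frac{t_c^2s^3}{4(s^2+3t_cs+3t_c^2)}<\frac{s^3}{12}\quad(s>0).$$

Therefore $\beta^*=t_f^3/3$, $\beta_o<\beta^*/4$ and $\beta_c<\alpha/4$. The last bound does not depend on the duration of the game, so $\beta^*/\beta_c$ can be arbitrarily large.

Let $\alpha=1$, $\beta=1/4$, $t_c=1$, $t_f=3$. Then $\beta_c<\beta<\beta_o=9/28$ and $\beta^*=9$. Every initial position has a closed-loop saddle point, and none has an open-loop one. We find

$$R=\frac{9(s^3-1)}{4s(s^5+3s^4+3s^2+9s+9)},\qquad R\big|_{t=0}=\frac{13}{366},\qquad R\big|_{t=1}=\frac9{136}.$$

For $x_0=0$, (22) gives the value $L(0)M^2$. On the other hand, Lemma 3 applied to one-point terminal sets bounds the open-loop maximin by $\max_{m\in K}F(0,0,m)$. Hence

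$$\sup_{u_e}\inf_{u_p}J\le\frac{13}{366}M^2<\frac9{136}M^2\le W(0,0).$$

The optimal evader aims at the center of $K$ until $s\approx1.68$, where $R$ is largest, and only then chooses an endpoint.

# 9 Conclusions

Under the controllability assumption (4), the closed-loop value of the defender-attacker-target game was found for every nonempty compact terminal set and every $\beta>\beta_c$, and it was shown to be infinite for $\beta<\beta_c$. For a ball, the evader's freedom to postpone its choice of the aim point adds the term $L(t)(M^2-|m|^2)$ to the fixed-aim value, and one switch realizes this gain. For the scalar game with a nontrivial pursuer, open-loop solvability was characterized for all $\beta>0$ and all initial positions.

Three cases are not settled here. For a general compact set, the evader's feedback is only shown to be $\varepsilon$-optimal. The value $\beta=\beta_c$ is treated only under the additional condition of Theorem 3. Open-loop solvability at $\beta=\beta_o<\beta^*$ is decided only for $n=1$.
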